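\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\Rhinge}{R^*_{\mathrm{hinge}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Binary Excess Risk for Lifted Smooth Convex Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
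Smooth convex surrogates of the 0-1 loss are easy to optimize. Mahdavi, Zhang and Jin argued that they also give a binary excess risk below $O(1/\sqrt n)$ when the Bayes classifier has norm at most $B$ in a reproducing kernel Hilbert space, but only while the sample size $n$ stays below a threshold. We show that some such limit is unavoidable for the usual surrogates: even under Massart noise, regularized minimization of any calibrated convex margin loss can have excess risk $\Omega(1/\sqrt n)$. We then remove the limit with a smooth convex surrogate defined on positive semidefinite operators. In polynomial time and without tuning, it attains $O(B^2\log n/n)$ under Massart noise, $\tilde O((B^2/n)^{(1+\nu)/(2+\nu)})$ under Tsybakov noise of exponent $\nu$, and $\tilde O(\sqrt{R^*B^2/n}+B^2/n)$ in general, where $R^*$ is the Bayes risk. These rates hold for all $n$, with no condition on the dimension or on the spectrum of the kernel. The first is minimax optimal including its logarithm, and the others are optimal up to a logarithm.
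\end{abstract}

\section{Introduction}
A learner in binary classification observes $n$ independent labeled examples from an unknown distribution on $\X\times\{-1,+1\}$ and returns a predictor $f$. Its quality is measured by the \emph{binary excess risk} $R(f)-R^*$, the gap between its error probability and that of the Bayes classifier. When the labels are seldom close to fair coin flips, minimizing the empirical 0-1 loss gives rates between $1/\sqrt n$ and $1/n$~\cite{MT,MN}. This minimization is NP-hard already for linear classifiers~\cite{ABSS}.

In practice one minimizes a convex function $\phi$ of the margin $yf(\x)$, and converts the excess $\phi$-risk into a binary excess risk by the $\psi$-transform~\cite{BJM}. Mahdavi, Zhang and Jin~\cite{MZJ} asked how smooth $\phi$ should be once optimization, generalization and this conversion are all accounted for. They work in a ball of radius $B$ of a reproducing kernel Hilbert space (RKHS) that contains the optimal predictors. Their main theorem gives the rate $n^{-\tau_1}\log n$, for some $\tau_1\in[1/2,1)$, as long as $n$ is below a threshold determined by the optimal hinge risk. Beyond the threshold the rate is $n^{-1/2}\log n$.

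Later work has settled the conversion step. Smooth losses with positive curvature lose a square root in it~\cite{FW}, whereas the smooth losses of~\cite{CBFA,MZ} lose only a constant. The generalization bound for smooth losses~\cite{SST}, however, remains of order $1/\sqrt n$ whenever a constant fraction of the labels is noisy. Faster rates for support vector machines rely on the spectrum or entropy of the kernel~\cite{BBM,SS}, or have constants that depend on the distribution~\cite{CV}. Efficient noise-tolerant methods with dimension-free guarantees also stop at $1/\sqrt n$~\cite{CKMY,DDKWZ,CKST,DZ}.

This paper makes two contributions. The first is negative. We construct a distribution with bounded noise, whose Bayes classifier has norm at most $3$, on which every calibrated convex margin loss with every amount of regularization has binary excess risk $\Omega(1/\sqrt n)$. The second shows that convexity itself is not the obstacle. We lift the predictor to a positive semidefinite operator and define a smooth convex loss on the lifted space. A unified analysis of the three errors then gives minimax rates, up to at most a logarithm, for every sample size. To our knowledge, this is the first polynomial-time guarantee in this setting that beats $1/\sqrt n$ at constant Bayes risk, uniformly over bounded kernels and instance distributions.

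\paragraph{Outline} Section~\ref{sec:setting} fixes the notation and the assumptions. Section~\ref{sec:limits} reviews the known bounds and states the negative result. Section~\ref{sec:lifted} introduces the lifted loss and relates it to the binary risk. Section~\ref{sec:analysis} contains the main theorem and the matching lower bounds, and Section~\ref{sec:conclusion} lists open questions. The longer proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}
The examples $(\x_1,y_1),\dots,(\x_n,y_n)$ are i.i.d.\ copies of $(\x,y)$. Let $\kappa$ be a measurable kernel with $\kappa(\x,\x)\le1$ and separable RKHS $\Hk$, and let $\F=\{f\in\Hk:\|f\|\le B\}$ with $B\ge1$. We set $\sgn(0)=1$ and $R(f)=\Pr\{\sgn f(\x)\ne y\}$. Write $\theta(\x)=\E[y\mid\x]$, and fix a Bayes classifier, that is, a measurable $f^*:\X\to\{-1,+1\}$ with $f^*\theta=|\theta|$. With $R^*=R(f^*)$, the binary excess risk is
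\[
\Ex(f)=R(f)-R^*=\E\big[\,|\theta(\x)|\;\I[\sgn f(\x)\ne f^*(\x)]\,\big].
\]
We describe the noise, and the quality of a comparator $g\in\Hk$, by
\[
N(s)=\Pr\{|\theta(\x)|<s\}\quad(0<s\le1),\qquad A(g)=\E\big[(g(\x)-f^*(\x))^2\big].
\]
\emph{Massart's condition} with margin $s$ is $N(s)=0$. \emph{Tsybakov's condition} with exponent $\nu>0$ is $N(s)\le cs^\nu$ for all $s$. The Bayes classifier errs with probability above $1/4$ wherever $|\theta|<1/2$, so every distribution satisfies
\begin{equation}\label{eq:NR}
N(s)\le4R^*\qquad\text{for }s\le1/2.
\end{equation}

For a margin loss $\phi$, let $R_\phi(f)=\E[\phi(yf(\x))]$, let $\widehat R_\phi$ be its empirical version, and let $R_\phi^*$ be its infimum over all measurable $f$. The smoothed hinge loss of~\cite{MZJ}, with parameter $\gamma_0\ge1$, is
\begin{equation}\label{eq:phi}
\phi(z;\gamma_0)=\max_{p\in[0,1]}\Big\{p(1-z)+\frac{H(p)}{\gamma_0}\Big\}=\frac1{\gamma_0}\log\big(1+e^{\gamma_0(1-z)}\big),
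\end{equation}
where $H$ is the binary entropy. That paper makes both of the following assumptions.
\begin{itemize}
\item[(A1)] The Bayes classifier $f^*$ agrees almost surely with a member of $\F$.
\item[(A2)] For the loss~\eqref{eq:phi}, the infimum $R_\phi^*$ is attained in $\F$.
\end{itemize}
In (A1) we take a classifier to be $\pm1$-valued, as in the introduction of~\cite{MZJ}. For a real-valued score the bound on the norm would be vacuous, since rescaling preserves signs. Our main bound holds for every distribution, and we derive rates from it under (A1) alone. A companion result needs (A2) alone. Throughout, $K$ denotes a universal constant whose value may change.

\section{Classification Calibration and the Limits of Surrogate Risk Bounds}\label{sec:limits}
A convex loss $\phi:\R\to\R$ is classification-calibrated exactly when $\phi'(0)$ exists and is negative~\cite{BJM}. The standard analysis bounds $R_\phi(f)-R_\phi^*$ and then applies the inequality $\psi(\Ex(f))\le R_\phi(f)-R_\phi^*$ of~\cite{BJM}.

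The main result of~\cite[Theorem~8]{MZJ} follows this route. Besides (A1) and (A2), it assumes $R_\phi^*\le\Rhinge+O(\gamma_0^{-1-\xi})$ for some $\xi\ge0$, where $\Rhinge$ is the least hinge risk in $\F$. It runs about $n^{\alpha/2}$ accelerated gradient steps, with $\alpha\ge1/2$. The stated binary excess risk is
\begin{equation}\label{eq:old}
O(n^{-\tau_1}\log n)\ \text{ if }n\le n_0,\qquad O(n^{-1/2}\log n)\ \text{ if }n>n_0,
\end{equation}
where
\[
\tau_1=\frac{1+2\xi\min(1,\alpha)}{2(1+\xi)},\qquad \tau_2=\frac12-\frac1{4(1+\xi)},\qquad n_0=O\Big((\Rhinge)^{-1/(2\tau_1-2\tau_2)}\Big).
\]
In the first regime $\gamma_0=n^\beta$ with $\beta=\min(1/2,\alpha-1/2)/(1+\xi)$.\footnote{We compare with~\eqref{eq:old} as stated and use no result of~\cite{MZJ}. Its derivation passes through a nearly linear conversion bound~\cite[Theorem~4]{MZJ}. That bound cannot hold for very small excess risks, because for fixed $\gamma_0$ the transform $\psi$ is quadratic at the origin; see~\cite{FW}.}

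Since $\Rhinge\ge R^*$, the threshold $n_0$ is a constant as soon as the Bayes risk is. One might hope to do better with a noise condition and a different loss. The next theorem, proved in Appendix~A, rules this out.

\begin{thm}\label{thm:barrier}
For every sufficiently large $n$ there are a finite set $\X$, a strictly positive definite kernel, and a distribution satisfying (A1) with $B=3$ and $|\theta|\ge1/2$, for which the following holds with probability at least $4/5$. For all convex classification-calibrated $\phi$ and all $\lambda>0$, the minimizer $f$ of $\widehat R_\phi(f)+\frac\lambda2\|f\|^2$ over $\Hk$ has
\[
\Ex(f)\ge\frac1{6000\sqrt n}.
\]
\end{thm}

\begin{remark}
The loss and $\lambda$ may be chosen after seeing the data. The known failures of convex losses under label noise~\cite{LS,DGT,CKMY} concern the population minimizer. Here $f^*$ minimizes the population hinge risk, and the failure is a finite-sample effect.
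\end{remark}

\begin{remark}
The closest positive result we know comes from robust regression. Under (A1) and Massart's condition, the labels are randomly contaminated values of a function in $\F$. For this problem Chen, Koehler, Moitra and Yau~\cite{CKMY} use semidefinite programming to obtain squared error $O(B^2\sqrt{\log n/n})$. Exact recovery is possible with a sample size polynomial in the dimension~\cite{DPT}. If $f^*$ is only the sign of a large-margin function, a statistical query lower bound suggests that efficient learners cannot attain the minimax rate~\cite{DDKWZ}. Our method uses the fact that the comparator takes values near $\pm1$.
\end{remark}

\section{Binary Excess Risk for Lifted Hinge Loss}\label{sec:lifted}
For a margin loss, label noise enters the empirical risk linearly in $f-f^*$, and the resulting fluctuation is of order $B/\sqrt n$. For $\pm1$-valued functions, however, $1-f^*f=\frac12(f-f^*)^2$, so the noise multiplies a square and can be compared with its own mean. The same identity underlies semidefinite relaxations for recovering binary labels on a graph~\cite{ABBS}. We build a convex loss that keeps this property.

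\subsection{Lifting and smoothing the hinge loss}
In the space $\Hk\oplus\R$ put $\bv_y(\x)=\frac12\big(y\kappa(\x,\cdot),1\big)$, so that $\|\bv_y(\x)\|^2\le1/2$. A bounded operator $W\succeq0$ on this space defines two nonnegative class scores, in the manner of~\cite{MBR}, and a predictor:
\[
q_y(\x)=\langle\bv_y(\x),W\bv_y(\x)\rangle,\qquad f_W(\x)=q_{+1}(\x)-q_{-1}(\x).
\]
The function $f_W$ is the $\Hk$-component of the vector $W(0,1)$, so it is an ordinary kernel predictor. For $W=w\otimes w$ with $w=(g,1)$, we get $q_y=(1+yg)^2/4$ and $f_W=g$. In particular, $g=f^*$ gives score $1$ to the Bayes label and score $0$ to the other label.

\begin{definition}
Let $\gamma\ge8$ and $h=1/\gamma$. For $u,v\ge0$, the lifted hinge loss is
\begin{equation}\label{eq:loss}
\ell(u,v)=\max_{p\in[0,1]}\Big\{p\big(1-(1+2h)u\big)+(1-p)(1-2h)v+h\,p(1-p)\Big\}.
\end{equation}
We write $\ell(W;\x,y)=\ell(q_y(\x),q_{-y}(\x))$ and $\Ex_\ell(W)=\E[\ell(W;\x,y)]-R^*$.
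\end{definition}

For $h=0$ and $p=1/2$, the expression in braces is $(1-yf_W(\x))/2$, half the linear piece of the hinge loss. The last term in~\eqref{eq:loss} smooths the maximum as in~\cite{Nesterov}. The loss is nonnegative and convex in $W$, and its gradient in $(u,v)$ is $2\gamma$-Lipschitz. The maximizing $p$ is the projection of $\frac12+\frac\gamma2\big(1-(1+2h)u-(1-2h)v\big)$ onto $[0,1]$. Note that the \emph{lifted excess risk} $\Ex_\ell$ is measured against the binary Bayes risk.

\subsection{From lifted excess risk $\Ex_\ell(W)$ to binary excess risk $\Ex(f_W)$}
The key quantity is the truncated loss at the Bayes label,
\[
r_W(\x)=\min\Big\{1,\ \frac{\ell(W;\x,f^*(\x))}{1-2h}\Big\}\in[0,1].
\]
The next lemma shows that the label noise only multiplies $r_W$, and that $r_W$ controls the classification error.

\begin{lemma}\label{lem:point}
For all $W\succeq0$, $\x$ and $y$,
\begin{equation}\label{eq:point}
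\ell(W;\x,y)\ge\I[y\ne f^*(\x)]+\big(yf^*(\x)-2h\big)\,r_W(\x).
\end{equation}
Moreover, for every $c\in(0,1/2]$,
\begin{equation}\label{eq:convert}
\Ex(f_W)\le4\,\E\big[(|\theta(\x)|-c)\,r_W(\x)\big]+4cN(2c).
\end{equation}
\end{lemma}
\begin{proof}
Let $u$ and $v$ be the scores of the labels $f^*(\x)$ and $-f^*(\x)$, and let $r=r_W(\x)$. For $y=f^*(\x)$, inequality~\eqref{eq:point} follows from the definition of $r$. Taking $p=0$ in~\eqref{eq:loss} gives $r\ge\min(1,v)$. For $y=-f^*(\x)$, nonnegativity and the choice $p=1$ therefore give
\[
\ell(v,u)\ge\max\{0,\,1-(1+2h)v\}\ge1-(1+2h)\min(1,v)\ge1-(1+2h)r.
\]
This proves~\eqref{eq:point}.

If $\sgn f_W(\x)\ne f^*(\x)$, then $u\le v$. The choice $p=(1-2h)/2$ gives
\[
\ell(u,v)\ge\frac{1-2h}2+\frac{1-4h^2}2(v-u)\ge\frac{1-2h}2,
\]
so $r\ge1/2$. Hence $\Ex(f_W)\le2\,\E[|\theta|\,r_W]$. Finally,
\[
2|\theta|r-4(|\theta|-c)r=(4c-2|\theta|)r\le4c\,\I[|\theta|<2c],
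\]
and taking expectations gives~\eqref{eq:convert}.
\end{proof}

\begin{thm}\label{thm:calibration}
For every $W\succeq0$ and $\gamma\ge8$,
\[
\Ex(f_W)\le4\,\Ex_\ell(W)+\frac8\gamma\,N\Big(\frac4\gamma\Big).
\]
\end{thm}
\begin{proof}
Since $\E[yf^*(\x)\mid\x]=|\theta(\x)|$, inequality~\eqref{eq:point} gives $\Ex_\ell(W)\ge\E[(|\theta|-2h)r_W]$. Apply~\eqref{eq:convert} with $c=2h$.
\end{proof}

Smoothness thus still has a price, but it is paid only on instances whose labels have bias below $4/\gamma$.

\section{A Unified Analysis of Binary Excess Risk for Lifted Surrogates}\label{sec:analysis}
It remains to control the optimization and generalization errors and to choose $\gamma$. We minimize the lifted risk by a single pass over the data, so that one inequality covers both errors.

\subsection{Bounding lifted excess risk $\Ex_\ell(W)$}
Suppose that $m$ examples are used. Let $V_i=\bv_{y_i}(\x_i)\otimes\bv_{y_i}(\x_i)$ and $V_i'=\bv_{-y_i}(\x_i)\otimes\bv_{-y_i}(\x_i)$. Start from $W_1=I/m$. At step $i$, let $p_i$ be the maximizer in the definition of $\ell(W_i;\x_i,y_i)$, and set
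\begin{equation}\label{eq:update}
\begin{aligned}
G_i&=-p_i(1+2h)V_i+(1-p_i)(1-2h)V_i',\\
W_{i+1}&=\exp\big(\log W_i+\log(I-hG_i)\big).
\end{aligned}
\end{equation}
Here $G_i$ is the gradient of the loss at $W_i$, and $\|G_i\|\le1$. The rule is an unnormalized matrix exponentiated gradient step~\cite{TRW,Warmuth}, with the logarithmic increment of the Prod algorithm~\cite{CMS}. The following deterministic bound is proved in Appendix~B.

\begin{lemma}\label{lem:regret}
For every sequence of examples and every $g\in\Hk$, with $b=1+\|g\|^2$,
\[
\sum_{i=1}^m\Big(\ell(W_i;\x_i,y_i)-\I[y_i\ne f^*(\x_i)]\Big)\le\frac\gamma2\sum_{i=1}^m\big(g(\x_i)-f^*(\x_i)\big)^2+\gamma\big(b\log(bm)+2\big).
\]
\end{lemma}

The right-hand side does not depend on the number of noisy labels. This is the gain over the optimistic bound of~\cite{SST}, whose term $\sqrt{R_\phi^*\gamma B^2/n}$ causes the threshold $n_0$ in~\eqref{eq:old}.

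\begin{thm}\label{thm:expected}
Run~\eqref{eq:update} with $m=n$, and let $\overline W$ be the average of $W_1,\dots,W_n$. For every $g\in\Hk$, with $b=1+\|g\|^2$,
\[
\E\big[\Ex_\ell(\overline W)\big]\le\frac\gamma2A(g)+\frac{\gamma(b\log(bn)+2)}n.
\]
In particular, under (A1) and Massart's condition with margin $s$, the choice $\gamma=8/s$ gives
\[
\E\big[\Ex(f_{\overline W})\big]\le\frac{32\,(b\log(bn)+2)}{sn},\qquad b=1+B^2.
\]
\end{thm}
\begin{proof}
The operator $W_i$ is independent of $(\x_i,y_i)$. Take expectations in Lemma~\ref{lem:regret} and use the convexity of $\Ex_\ell$. The second claim follows from Theorem~\ref{thm:calibration}, since $N(4/\gamma)=0$.
\end{proof}

\subsection{Bounding binary excess risk $\Ex(\fh)$}
A small $\gamma$ helps in Theorem~\ref{thm:expected} and hurts in Theorem~\ref{thm:calibration}. The best value depends on the unknown noise, so we select it by the standard hold-out method~\cite{Littlestone,Massart}. Let $n=2m\ge4$, discarding one example if $n$ is odd.
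\begin{enumerate}
\item For each power of two $\gamma\in[8,16n]$, run~\eqref{eq:update} on the first $m$ examples, and record $f_{W_1},\dots,f_{W_m}$ as candidates.
\item Return a candidate $\fh$ with the fewest errors on the last $m$ examples.
\end{enumerate}
The procedure needs neither $B$ nor any information on the noise. Its output can be rescaled to lie in $\F$. Our main theorem is proved in Appendix~C.

\begin{thm}\label{thm:main}
Let $\delta\in(0,1)$ and $t=\log(n/\delta)$. For every distribution, with probability at least $1-\delta$,
\[
\Ex(\fh)\le K\inf_{0<s\le1,\ g\in\Hk}\left\{sN(s)+\frac1s\left(A(g)+\frac{(1+\|g\|^2)\,t}n\right)\right\}.
\]
\end{thm}

\begin{cor}\label{cor:rates}
Let $\varepsilon=B^2t/n$. Assume (A1), or only that $A(g)\le\varepsilon$ for some $g\in\F$. With probability at least $1-\delta$:
\begin{itemize}
\item[(i)] $\Ex(\fh)\le K\big(\sqrt{R^*\varepsilon}+\varepsilon\big)$, with no condition on the noise;
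\item[(ii)] $\Ex(\fh)\le K(1+c)\,\varepsilon^{(1+\nu)/(2+\nu)}$ under Tsybakov's condition;
\item[(iii)] $\Ex(\fh)\le K\varepsilon/s$ under Massart's condition with margin $s$.
\end{itemize}
\end{cor}
\begin{proof}
We may assume $\varepsilon\le1$. Theorem~\ref{thm:main} gives $\Ex(\fh)\le K(sN(s)+3\varepsilon/s)$ for all $s\in(0,1]$. For (i), take $s=\min\{1/2,\sqrt{\varepsilon/R^*}\}$ and use~\eqref{eq:NR}. For (ii), take $s=\varepsilon^{1/(2+\nu)}$. For (iii), take $s$ to be the margin.
\end{proof}

Rate (i) is also available when only (A2) holds, and it then needs no lifting. Let $\phi$ be the loss~\eqref{eq:phi}. For each $\rho\in\{\frac12,\frac14,\frac18,\dots\}$ with $\rho\ge1/n$, start from $f_1=0$ and run
\begin{equation}\label{eq:shift}
f_{i+1}=f_i-2\rho\,\phi'\big(y_if_i(\x_i)+\rho\big)\,y_i\,\kappa(\x_i,\cdot)
\end{equation}
on the first $m$ examples. The shift by $\rho$ absorbs the second-order term of the gradient step, in the spirit of Perceptron and surrogate-gap analyses~\cite{vdH}. Appendix~D proves the following.

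\begin{thm}\label{thm:A2}
Add the iterates $f_1,\dots,f_m$ of~\eqref{eq:shift} to the candidates. Then Theorem~\ref{thm:main} remains true. Moreover, under (A2) alone, with probability at least $1-\delta$,
\[
\Ex(\fh)\le K\left(\sqrt{\frac{R^*B^2t}n}+\frac{B^2t}n+e^{-\gamma_0/2}\right).
\]
\end{thm}

\begin{remark}
We compare with~\eqref{eq:old} for fixed $B$ and $\delta$. If $n\le n_0$, then $R^*\le\Rhinge=O(n^{-2(\tau_1-\tau_2)})$. Since also $\tau_1\le1-\frac1{2(1+\xi)}$, rate (i) is
\[
O\big(n^{-\tau_1-\frac1{4(1+\xi)}}\log n\big).
\]
This is a polynomial improvement for every $\xi$ and $\alpha$, and it does not use the condition that defines $\xi$. Whenever $\tau_1>1/2$ we have $\gamma_0=n^\beta$ with $\beta>0$, so Theorem~\ref{thm:A2} gives the same improvement under (A2) alone. If $n>n_0$, rate (i) is still no worse than~\eqref{eq:old}, while (ii) and (iii) raise the exponent from $1/2$ to as much as $1$. On the distribution of Theorem~\ref{thm:barrier}, the excess risk of $\fh$ is $O(\log n/n)$.
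\end{remark}

\begin{remark}
The procedure evaluates $O(n\log n)$ single-example gradients, against order $n^{1+\alpha/2}$ in~\cite{MZJ}, but its steps are more expensive. Each $W_i$ differs from $I/m$ only on the span of $(0,1)$ and the vectors $(\kappa(\x_j,\cdot),0)$, $j\le m$. A step can therefore be computed from the Gram matrix by an eigendecomposition of order at most $m+1$. A direct implementation takes $\tilde O(n^4)$ arithmetic operations, whatever the value of $B$.
\end{remark}

\subsection{Optimality of the rates}
The lower bound adapts the sparse-set construction of Massart and N\'ed\'elec~\cite{MN} to assumption (A1). It applies to every learner, efficient or not, and is proved in Appendix~E.

\begin{thm}\label{thm:lower}
Let $B^2\ge10$, $D=\lfloor(B^2-2)/8\rfloor$ and $s\in(0,1/2]$. Let $M\ge2$ be an integer such that $\pi=DM\log M/(12ns^2)$ is at most $1$. There are a kernel on a finite set and a family of distributions satisfying (A1), each with $|\theta|=s$ on a set of probability $\pi$ and $|\theta|=1$ elsewhere, such that every learner has
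\[
\E\big[\Ex(\fh)\big]\ge\frac{D\log M}{80\,ns}
\]
on some member of the family.
\end{thm}

Note that $D\ge B^2/18$. The three rates of Corollary~\ref{cor:rates} are matched as follows.
\begin{itemize}
\item[(i)] For the class $R^*\le L$ with $4D/n\le L\le1/2$, take $M=2$ and $s=\sqrt{D/(nL)}$. This gives $\Omega(\sqrt{LB^2/n})$. For smaller $L$ and $n\ge B^2$, the classical noiseless bound $\Omega(d/n)$ for $d$ shattered points~\cite{EHKV} applies to $d=\lfloor B^2\rfloor$ orthonormal instances.
\item[(ii)] For Tsybakov's condition with $c\ge1$ and $n\ge2^{2+\nu}D$, take $M=2$ and $s=(D/n)^{1/(2+\nu)}$. Then $\pi\le s^\nu$, and the bound is $\Omega((B^2/n)^{(1+\nu)/(2+\nu)})$.
\item[(iii)] For Massart's condition with $s\le 1/2$ and $ns^2\ge4B^2$, take $M=\lfloor\sqrt{ns^2/D}\rfloor$. This gives $\Omega\big(\frac{B^2}{sn}\log\frac{ns^2}{B^2}\big)$. Hence Theorem~\ref{thm:expected} is optimal up to a constant factor whenever $ns^2/B^2\ge n^{\Omega(1)}$.
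\end{itemize}

\section{Conclusion}\label{sec:conclusion}
We have studied how small a binary excess risk a smooth convex surrogate can achieve when the Bayes classifier lies in an RKHS ball. Regularized margin losses cannot improve on $1/\sqrt n$ in general, even under bounded noise. A smooth convex loss on positive semidefinite operators can, and it reaches the minimax rates, up to at most a logarithm, for all sample sizes. Three questions remain open here: whether the rates (ii) and (iii) can be attained efficiently under (A2) alone for large $\gamma_0$, whether the logarithm in (i) and (ii) is needed, and whether the running time can be brought down to that of ordinary kernel methods.

\appendix
\section*{Appendix A. Proof of Theorem~\ref{thm:barrier}}
\paragraph{The distribution.}
Let $d=100n$, $\tau=(2d)^{-1/2}$ and $\epsilon=\tau/400\ge1/(6000\sqrt n)$. Let $J_+$ and $J_-$ be disjoint index sets of size $d$, and let $e_a$, $e_c$ and $(e_j)_{j\in J_+\cup J_-}$ be orthonormal vectors. The instances are
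\[
\bu_0=-e_c,\qquad \bu_j=e_a\pm\tau e_c+e_j\quad(j\in J_\pm).
\]
They are linearly independent, and the kernel is one third of the inner product. The point $\bu_0$ has probability $\epsilon$ and label $-1$. The other points share the remaining probability equally. Their label is $+1$ with probability $3/4$ on $J_+$, and with probability $1$ on $J_-$. Thus $|\theta|\ge1/2$, and $f^*=\langle w^*,\cdot\rangle$ for
\[
w^*=e_a+e_c-\tau\sum_{j\in J_+}e_j+\tau\sum_{j\in J_-}e_j.
\]
Hence $\|f^*\|^2\le3\|w^*\|^2=9$.

\paragraph{A good event.}
Call an example at some $\bu_j$, $j\ne0$, \emph{repeated} if another example has the same instance, and \emph{single} otherwise. The expected number of repeated examples is at most $n^2/(2d)=n/200$. By Markov's inequality there are at most $0.05n$ of them with probability at least $0.9$. By Chebyshev's inequality, with probability tending to one, the sample has at most $0.39n$ positive and at least $0.11n$ negative examples in $J_+$, at least $0.49n$ examples in $J_-$, and at most $2\epsilon n$ examples at $\bu_0$. For large $n$, all of this holds with probability at least $4/5$. There are then at least $0.06n$ negative singles in $J_+$ and at least $0.44n$ singles in $J_-$. The rest of the proof is deterministic.

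\paragraph{Optimality conditions.}
Fix $\phi$ and $\lambda$. The minimizer is $f=\langle w,\cdot\rangle$ with $w=\sum_i\alpha_iy_i\x_i$, where $-3\lambda n\alpha_i\in\partial\phi(z_i)$ and $z_i=y_if(\x_i)$. Put $\bar\alpha=-\phi'(0)/(3\lambda n)>0$. By monotonicity of $\partial\phi$,
\begin{equation}\label{eq:mono}
z_i>z_{i'}\Rightarrow\alpha_i\le\alpha_{i'},\qquad z_i\ge0\Rightarrow\alpha_i\le\bar\alpha,\qquad z_i\le0\Rightarrow\alpha_i\ge\bar\alpha.
\end{equation}
In coordinates, $w_j=\sum_{i:\x_i=\bu_j}\alpha_iy_i$ and $f(\bu_j)=w_a\pm\tau w_c+w_j$ for $j\in J_\pm$. Also,
\begin{equation}\label{eq:coords}
w_a=\sum_{j\in J_+\cup J_-}w_j,\qquad w_c=\tau\Big(\sum_{j\in J_+}w_j-\sum_{j\in J_-}w_j\Big)+\sum_{i:\x_i=\bu_0}\alpha_i.
\end{equation}
A single in $J_-$ has margin $w_a-\tau w_c+\alpha_i$. By~\eqref{eq:mono}, all these singles have the same coefficient $\alpha'$, and so the same margin $z'=w_a-\tau w_c+\alpha'$. For the same reason, $f$ takes one common value on the negative singles in $J_+$.

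Suppose that $\Ex(f)<\epsilon$. Then $\bu_0$ is classified correctly, so $w_c>0$, and every example at $\bu_0$ has $\alpha_i\le\bar\alpha$. Also $f\ge0$ on the negative singles, since otherwise $\Ex(f)\ge0.06n(1-\epsilon)/(4d)>\epsilon$ for large $n$. Each negative single therefore has $w_j\le-\bar\alpha$, and consequently $w_a+\tau w_c>0$. We make four observations.
\begin{enumerate}
\item We have $\alpha'\ge0$. Otherwise $z'>0$ by~\eqref{eq:mono}, so $w_a>0$, and some $w_j$ is positive by~\eqref{eq:coords}. For this $j$ we have $f(\bu_j)>z'>0$. Positive examples at $\bu_j$ then have $\alpha_i\le\alpha'<0$, and negative ones have $\alpha_i>0$. This contradicts $w_j>0$.
\item For all $j\in J_-$ we have $w_j\ge0$. Otherwise the examples at $\bu_j$, which are all positive, have margin below $z'$. Their coefficients are then at least $\alpha'\ge0$, a contradiction.
\item A positive single in $J_+$ has $w_j\le\alpha'$. Otherwise its coefficient exceeds $\alpha'$ and its margin exceeds $z'$, contrary to~\eqref{eq:mono}.
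\item If $j\in J_+$ is sampled $n_j$ times, then $w_j\le n_j\bar\alpha$. Indeed, if $w_j>0$ then $f(\bu_j)>0$. Each positive example then contributes at most $\bar\alpha$ to $w_j$, and each negative one contributes a negative amount.
\end{enumerate}
Substituting these bounds into~\eqref{eq:coords} gives
\[
w_c\le\tau n\big(0.39\alpha'-0.06\bar\alpha+0.05\bar\alpha-0.44\alpha'\big)+2\epsilon n\bar\alpha\le-0.005\,\tau n\bar\alpha<0.
\]
This contradicts $w_c>0$, so $\Ex(f)\ge\epsilon$. \qed

\medskip
The same bound holds for the exact minimizer of the smoothed hinge risk $\widehat R_\phi$ over any ball centered at the origin. Since $\phi'<0$ everywhere and the sample contains a single, the gradient of $\widehat R_\phi$ never vanishes. The Lagrange multiplier of the constraint is therefore some $\lambda>0$.

\section*{Appendix B. Proof of Lemma~\ref{lem:regret}}
Let $w=(g,1)$, so that $\|w\|^2=b$. Consider the span of $(0,1)$, $(g,0)$ and the vectors $(\kappa(\x_i,\cdot),0)$. It has dimension at most $m+2$ and is invariant under every $G_i$ and $W_i$. We restrict all operators to it, so that $\tr W_1\le3$.

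\paragraph{The potential.}
The Golden--Thompson inequality states that $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric matrices $X,Y$~\cite{Bhatia}. It gives $\tr W_{i+1}\le\tr W_i-h\tr(W_iG_i)$, and so
\[
\tr W_{m+1}\le3-h\sum_i\tr(W_iG_i).
\]
Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we have
\[
\langle w,(\log W_{m+1})w\rangle\ge-b\log m-h\sum_i\langle w,(G_i+hG_i^2)w\rangle.
\]
On the other hand, $\log x\le x-1$ gives
\[
\langle w,(\log W_{m+1})w\rangle\le b\log\tr W_{m+1}\le\tr W_{m+1}+b\log b-b.
\]
Combining the three displays and using $b\ge1$, we obtain
\begin{equation}\label{eq:linear}
\sum_i\tr(W_iG_i)\le\sum_i\langle w,(G_i+hG_i^2)w\rangle+\gamma\big(b\log(bm)+2\big).
\end{equation}

\paragraph{The second-order term.}
Fix $i$ and drop it from the notation. For symmetric $X,Y$,
\[
pX^2+(1-p)Y^2-\big(pX+(1-p)Y\big)^2=p(1-p)(X-Y)^2\succeq0.
\]
Apply this with $X=-(1+2h)V$ and $Y=(1-2h)V'$. Since $V^2\preceq V/2$, $(V')^2\preceq V'/2$ and $(1+2h)^2\le2$, we get $G^2\preceq pV+(1-p)V'$. Put $u=\langle w,Vw\rangle$ and $v=\langle w,V'w\rangle$. Then
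\[
\langle w,(G+hG^2)w\rangle+p+hp(1-p)\le T,
\]
where
\[
T=p\big(1-(1+h)u\big)+(1-p)(1-h)v+hp(1-p).
\]
By the choice of $p$, we also have $\ell(W;\x,y)=\tr(WG)+p+hp(1-p)$. In view of~\eqref{eq:linear}, it suffices to show that
\begin{equation}\label{eq:T}
T\le\I[y\ne f^*(\x)]+\frac\gamma2\big(g(\x)-f^*(\x)\big)^2.
\end{equation}

\paragraph{The comparator.}
Let $\Delta=(f^*(\x)g(\x)-1)/2$. The last term in~\eqref{eq:T} equals $2\Delta^2/h$. If $y=f^*(\x)$, then $u=(1+\Delta)^2\ge1+2\Delta$ and $v=\Delta^2$. Hence
\[
T\le\Delta^2-2(1+h)p\Delta-hp^2\le\Delta^2+\frac{(1+h)^2\Delta^2}h\le\frac{2\Delta^2}h,
\]
where we used $h\le1/8$. If $y=-f^*(\x)$, then $u=\Delta^2$ and $v=(1+\Delta)^2$. With $p'=1-p$,
\[
T\le1+\Delta^2+2(1-h)p'\Delta-h(p')^2\le1+\Delta^2+\frac{\Delta^2}h\le1+\frac{2\Delta^2}h.
\]
This proves~\eqref{eq:T}. \qed

\section*{Appendix C. Proof of Theorem~\ref{thm:main}}
We use a standard form of Freedman's inequality~\cite{Freedman}. Let $Z_1,\dots,Z_m$ be an adapted sequence, and let $\E_i$ denote expectation given the past before step $i$. If $\lambda>0$ and $|\lambda Z_i|\le1$, then with probability at least $1-\delta$,
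\begin{equation}\label{eq:freedman}
\sum_i(Z_i-\E_iZ_i)\le\lambda\sum_i\E_iZ_i^2+\frac{\log(1/\delta)}\lambda.
\end{equation}
Indeed, $e^x\le1+x+x^2$ on $[-1,1]$. Hence $\exp\big(\sum_i(\lambda Z_i-\lambda\E_iZ_i-\lambda^2\E_iZ_i^2)\big)$ has expectation at most one, and Markov's inequality applies.

\begin{lemma}\label{lem:holdout}
Let $\fh$ minimize the number of errors on $m$ fresh examples over a fixed finite set $\mathcal C$. For each $s\in(0,1]$, with probability at least $1-\delta$,
\[
\Ex(\fh)\le3\min_{f\in\mathcal C}\Ex(f)+2sN(s)+\frac{8\log(2|\mathcal C|/\delta)}{sm}.
\]
\end{lemma}
\begin{proof}
For $f\in\mathcal C$, let $Z=\I[\sgn f(\x)\ne y]-\I[f^*(\x)\ne y]$, and let $\bar Z_f$ be its sample mean. Then $\E Z=\Ex(f)$ and
\[
\E Z^2=\Pr\{\sgn f(\x)\ne f^*(\x)\}\le N(s)+\Ex(f)/s.
\]
Apply~\eqref{eq:freedman} to $Z$ and $-Z$ with $\lambda=s/2$, and take a union bound. For all $f\in\mathcal C$ we get
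\[
|\bar Z_f-\Ex(f)|\le\frac{\Ex(f)}2+\frac{sN(s)}2+\frac{2\log(2|\mathcal C|/\delta)}{sm}.
\]
The claim follows because $\fh$ minimizes $\bar Z_f$.
\end{proof}

The infimum in Theorem~\ref{thm:main} is positive and does not depend on the sample. It therefore suffices to prove the bound for one pair $(s,g)$ that attains it within a factor of two. Let $b=1+\|g\|^2$. If $s<1/n$ or $b>n$, the expression in braces exceeds one and there is nothing to prove. Otherwise the grid contains a value $\gamma$ with $8/s\le\gamma<16/s$, and we consider the run with this value. Put $\Lambda=\log(3/\delta)$.

Write $r_i=r_{W_i}(\x_i)$ and $Y_i=(y_if^*(\x_i)-2h)r_i$. Then
\[
|Y_i|\le5/4,\qquad \E_iY_i=\E_i\big[(|\theta(\x_i)|-2h)r_i\big],\qquad \E_iY_i^2\le2\,\E_ir_i.
\]
Apply~\eqref{eq:freedman} to $-Y_i$ with $\lambda=h$. With probability at least $1-\delta/3$,
\[
\sum_i\E_i\big[(|\theta(\x_i)|-4h)r_i\big]\le\sum_iY_i+\gamma\Lambda.
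\]
Next, $(g-f^*)^2\le2b$ everywhere. By~\eqref{eq:freedman} with $\lambda=1/(2b)$, with probability at least $1-\delta/3$,
\[
\sum_i\big(g(\x_i)-f^*(\x_i)\big)^2\le2mA(g)+2b\Lambda.
\]
On this event, \eqref{eq:point} and Lemma~\ref{lem:regret} give
\[
\sum_iY_i\le\gamma\big(mA(g)+b\Lambda+b\log(bm)+2\big).
\]
Now apply~\eqref{eq:convert} with $c=4h$ to each $W_i$ and average. On both events,
\[
\frac1m\sum_i\Ex(f_{W_i})\le\frac{16}\gamma N\Big(\frac8\gamma\Big)+4\gamma\Big(A(g)+\frac{b\log(bm)+2+(b+1)\Lambda}m\Big).
\]
Since $8/s\le\gamma<16/s$ and $b\le n$, the right-hand side is at most
\[
2sN(s)+\frac Ks\Big(A(g)+\frac{bt}n\Big).
\]
Some candidate therefore has excess risk at most this quantity. There are at most $n^2$ candidates, even when those of~\eqref{eq:shift} are included. Conditionally on the first half of the sample, Lemma~\ref{lem:holdout} with failure probability $\delta/3$ completes the proof. \qed

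\section*{Appendix D. Proof of Theorem~\ref{thm:A2}}
The first claim was shown in Appendix~C. Let $g\in\F$ attain $R_\phi^*$, and put $\epsilon_0=e^{-\gamma_0/2}$ and $\Lambda=\log(3/\delta)$.

\paragraph{Conversion to binary risk.}
By~\eqref{eq:phi}, we have $\phi(z)\ge1-z$ for all $z$, and $\phi(z)\le1-z+\epsilon_0$ for $z\le1/2$. Where $\sgn f\ne f^*$, the conditional $\phi$-risk of $f$ is thus at least $1$, while that of $f^*/2$ is at most $1-|\theta|/2+\epsilon_0$. Replacing $f$ by $f^*/2$ on this set shows that
\begin{equation}\label{eq:convertphi}
\Ex(f)\le2\big(R_\phi(f)-R_\phi^*\big)+2\epsilon_0.
\end{equation}
The predictor $\frac32f^*$ shows that
\begin{equation}\label{eq:Rphi}
R_\phi^*\le\phi(3/2)+R^*\phi(-3/2)\le\epsilon_0+4R^*.
\end{equation}

\paragraph{A pathwise bound.}
Fix $\rho$. Let $z_i=y_if_i(\x_i)$, $z_i^*=y_ig(\x_i)$ and $a_i=-\phi'(z_i+\rho)\in[0,1]$. Using $a_i^2\le a_i$ and then convexity,
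\[
\|f_{i+1}-g\|^2-\|f_i-g\|^2\le4\rho a_i(z_i+\rho-z_i^*)\le4\rho\big(\phi(z_i^*)-\phi(z_i+\rho)\big).
\]
Hence $\sum_i\phi(z_i+\rho)\le\sum_i\phi(z_i^*)+B^2/(4\rho)$. Since $H\ge0$, the variational form in~\eqref{eq:phi} gives $\phi(z+\rho)\ge(1-\rho)\phi(z/(1-\rho))$.

Let $\tilde f_i$ be $f_i/(1-\rho)$ clipped to $[-2,2]$, and let $X_i=\phi(y_i\tilde f_i(\x_i))\in[0,4]$. Clipping preserves signs and raises the loss by at most $\phi(2)\le\epsilon_0$. Therefore
\[
\sum_iX_i\le\frac1{1-\rho}\Big(\sum_i\phi(z_i^*)+\frac{B^2}{4\rho}\Big)+m\epsilon_0.
\]

\paragraph{Concentration.}
Apply~\eqref{eq:freedman} to $-X_i$ with $\lambda=\rho/4$, and to $\phi(z_i^*)\in[0,3B]$ with $\lambda=\rho/(3B)$. With probability at least $1-2\delta/3$,
\[
(1-\rho)\sum_iR_\phi(\tilde f_i)\le\sum_iX_i+\frac{4\Lambda}\rho,\qquad \sum_i\phi(z_i^*)\le(1+\rho)mR_\phi^*+\frac{3B\Lambda}\rho.
\]
For $\rho\le1/2$ we have $(1+\rho)/(1-\rho)^2\le1+10\rho$. It follows that
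\[
\frac1m\sum_iR_\phi(\tilde f_i)-R_\phi^*\le10\rho R_\phi^*+2\epsilon_0+\frac{B^2(1+20\Lambda)}{\rho m}.
\]
By~\eqref{eq:convertphi} and~\eqref{eq:Rphi}, some iterate satisfies
\[
\Ex(f_i)\le K\Big(\rho R^*+\frac{B^2t}{\rho n}+\epsilon_0\Big).
\]
Lemma~\ref{lem:holdout} with $s=\rho$ and failure probability $\delta/3$, together with~\eqref{eq:NR}, gives the same bound for $\fh$. To finish, take $\rho$ in the grid within a factor of two of $\min\{1/2,\sqrt{B^2t/(nR^*)}\}$. \qed

\section*{Appendix E. Proof of Theorem~\ref{thm:lower}}
Let $e_0$ and $(e_{jl})_{j\le D,\,l\le M}$ be orthonormal, and let the kernel be half the inner product. Each point $\bu_{jl}=e_0+e_{jl}$ has probability $\mu=\log M/(12ns^2)$. The point $e_0$ has the remaining probability $1-\pi$ and label $+1$. For $\omega\in\{1,\dots,M\}^D$, let $\theta(\bu_{jl})=-s$ if $l=\omega_j$, and $\theta(\bu_{jl})=s$ otherwise. Then
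\[
f^*=\Big\langle e_0-2\sum_je_{j\omega_j},\ \cdot\ \Big\rangle,\qquad \|f^*\|^2=2+8D\le B^2.
\]

Given the learner's output $\fh$, let $\widehat\omega_j=l$ if $\bu_{jl}$ is the only point of block $j$ that is classified as negative. If there is no such $l$, let $\widehat\omega_j=0$. Then
\[
\Ex(\fh)\ge s\mu\sum_j\I[\widehat\omega_j\ne\omega_j].
\]
Fix $j$ and the other coordinates of $\omega$. Let $P_l$ be the law of the sample when $\omega_j=l$, and let $Q$ be its law when $\theta=s$ on the whole of block $j$. Both laws include any internal randomness of the learner. Since $s\le1/2$,
\[
\E_Q\Big[\Big(\frac{dP_l}{dQ}\Big)^2\Big]=\Big(1+\frac{4\mu s^2}{1-s^2}\Big)^n\le e^{6n\mu s^2}=\sqrt M.
\]
Two applications of the Cauchy--Schwarz inequality give
\[
\frac1M\sum_lP_l\{\widehat\omega_j=l\}\le\frac{M^{1/4}}M\sum_l\sqrt{Q\{\widehat\omega_j=l\}}\le M^{-1/4}<0.85.
\]
For a uniformly random $\omega$, the expected excess risk is therefore at least $0.15\,Ds\mu=D\log M/(80ns)$. \qed

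\end{document}
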